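# Pruning Is Easier Than Bounding for Marginal MAP in Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal MAP on a probabilistic circuit can be solved by bounding each edge and pruning those that cannot beat the best known state. We ask whether pruning requires computing the bounds, and show that it does not. For a circuit of size $s$, one backward pass with $O(s)$ operations finds exactly the edges that the max-sum relaxation of the unrolled circuit rules out. This can make the prune-and-split solver exponentially faster. The bounds themselves cost more. We approximate them to accuracy $\varepsilon$ with $\tilde O(s/\sqrt\varepsilon)$ operations, at any depth. We prove unconditionally that every message-passing algorithm needs $\Omega(s\min\{s,1/\sqrt\varepsilon\})$ bits. Finally, any truly subquadratic algorithm for the exact bounds would give an exponential speedup for branching-program satisfiability.

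## 1 INTRODUCTION

Probabilistic circuits (PCs) often answer many related queries for the price of one. A forward and a backward pass give all marginals of a circuit of sums and products (Darwiche, 2003), or all max-marginals of a circuit of maxima and products (Chan and Darwiche, 2006).

Marginal MAP (MMAP) involves all three operations and is NP-hard. Exact solvers therefore rely on a relaxation, usually within branch-and-bound search (Huang et al., 2006; Mei et al., 2018). Choi, Friedman and Van den Broeck (2022) use the relaxation to bound each edge and delete edges with small bounds. Their routine has since been used in the study of approximate modeling (Leland and Choi, 2025). Their analysis singles out an ideal value for each edge, which we call its *path bound*. Their algorithm only estimates it, using two registers per node.

The solver uses an edge bound in one way: it compares it with the current lower bound. *Is making all these comparisons as hard as computing all the bounds?*

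We show that it is not. The comparisons can be made exactly with one register per node, whereas the exact bounds require quadratic total communication. We also determine, up to logarithms, how many registers a backward pass needs for each accuracy.

Several ingredients have precedents. Passing a cutoff through a sum is the idea of \*-minimax on game trees (Ballard, 1983). One cutoff suffices at a shared node for the same reason that one arrival time suffices in time-dependent routing (Dreyfus, 1969; see also Gajjar et al., 2021). Our approximation combines sandwich bisection (Rote, 1992) with a fixed dyadic grid, in the spirit of the streaming convex hulls of Hershberger and Suri (2008). The communication bound sums over cuts of a long path (Tiwari, 1987). The general reduction starts from branching programs, following Abboud et al. (2016), and adapts the recursion that Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019) use to create many breakpoints in parametric shortest paths.

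## 2 BACKGROUND

### 2.1 Marginal MAP on Probabilistic Circuits

A PC $\mathcal C$ is a rooted DAG of product nodes, sum nodes with weights $\theta_{n,c}>0$, and leaves that are nonnegative functions of one categorical variable. It may be unnormalized. Its size $s$ is its number of edges. We assume *smoothness* (children of a sum have equal scopes) and *decomposability* (children of a product have disjoint scopes). Evidence is absorbed into the leaves.

For a state $q$ of the query variables $\mathbf Q$, let $n(q)$ be the value of node $n$ with all other variables summed out. MMAP asks for $\max_q\mathcal C(q)$. The state $q$ *activates* an edge if the edge lies on a path from the root whose nodes are all positive at $q$. Let $\mathsf{MMAP}(e)$ be the largest $\mathcal C(q)$ among states activating $e$, or $0$ if there are none.

### 2.2 Pruning and Splitting

A sum node is *$\mathbf Q$-deterministic* if at most one child is positive at each $q$. Nodes known to have this property are *marked*, and the marks are part of the input.

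One forward pass computes *output bounds* $m_n\ge\max_q n(q)$ (Huang et al., 2006). It maximizes each leaf over $q$, takes a weighted maximum at marked nodes, and evaluates other nodes as usual. We write $u=m_{\rm root}$ and discard nodes with $m_n=0$.

The solver of Choi et al. (2022) stores a state of value $l$. Deleting edges with $\mathsf{MMAP}(e)\le l$ is safe, because every better state keeps its value and no value increases. The solver alternates such pruning with *splits* until $u\le l$.

A split on $V$ copies each node whose scope contains $V$, once for each value $v$. It multiplies the copied leaves by $[V=v]$ and joins the copies of the root by a marked sum with unit weights. Other nodes remain shared.

## 3 PRUNING WITHOUT BOUNDS

### 3.1 Motivation

Suppose a marked node with output bound $6$ is reached by two paths. If it outputs $y$, the first path bounds the root by $y$ and the second by $4.5+0.1y$. Let $l=5$, and consider an input edge that supplies $y=4$.

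The two-register method keeps the larger value, $6$, and the smaller slope, $0.1$. It reports $6-0.1\cdot2=5.8$, so the edge survives. Yet neither path gives more than $4.9$.

To recover $4.9$ we had to remember both lines. To prune the edge, it was enough to know that both paths need $y>5$.

### 3.2 Path Bounds

**Definition.** Give each edge the strictly increasing affine map

$$
F_{n,c}(y)=\begin{cases}
(m_n/m_c)\,y & n\text{ is a product},\\
\theta_{n,c}\,y & n\text{ is a marked sum},\\
m_n+\theta_{n,c}(y-m_c) & n\text{ is an unmarked sum}.
\end{cases}
$$

For a path $\pi=(e_1,\dots,e_p)$ from the root, let $F_\pi=F_{e_1}\circ\dots\circ F_{e_p}$. The *path bound* is

$$
\mathsf{PB}(n,c)=\max_{\pi:\,{\rm root}\to n}F_\pi\big(F_{n,c}(m_c)\big).
$$

Equivalently, unroll the circuit into a tree, make the marked nodes on the path to a copy of $(n,c)$ follow that path, and take the best copy. This is the quantity against which the appendix of Choi et al. (2022) measures their bounds.

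**Registers.** Let $\lambda_{n,c}$ be the slope of $F_{n,c}$. The two-register pass starts from $r_{\rm root}=u$ and $t_{\rm root}=1$, and sets

$$
r_{n,c}=r_n-t_n\big(m_n-F_{n,c}(m_c)\big),\qquad r_c=\max_n r_{n,c},\qquad t_c=\min_n\lambda_{n,c}t_n .
$$

This includes a correction. As printed, Algorithm 2 of Choi et al. omits $\lambda_{n,c}$ at products. On $(0.6[X]+0.4[\neg X])(0.6[Y]+0.4[\neg Y])$, it gives the edge to $[\neg X]$ the bound $0.36-0.2=0.16$, although a state of value $0.24$ activates that edge. We use the corrected pass throughout.

**Proposition 1.** *Every edge satisfies $\mathsf{MMAP}(e)\le\mathsf{PB}(e)\le r_e$.*

All proofs are in the Appendix.

### 3.3 Thresholds

Our algorithm sends $l$ down through the inverse maps. The register $\tau_n$ is the value that $n$ must exceed to be useful along some path.

> **Algorithm 1: Threshold-Prune$(\mathcal C,l)$**
> 1. Compute the output bounds. Set $\tau_{\rm root}\leftarrow l$ and all other $\tau_n\leftarrow\infty$.
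> 2. For each node $n$, parents before children, and each child $c$:
>    - report $(n,c)$ if $F_{n,c}(m_c)\le\tau_n$;
>    - set $\tau_c\leftarrow\min\{\tau_c,F_{n,c}^{-1}(\tau_n)\}$.
> 3. Prune the reported edges, treating their contributions as zero.

**Proposition 2.** *Algorithm 1 uses $O(s)$ arithmetic operations and reports exactly the edges with $\mathsf{PB}(e)\le l$.*

Repeating the register pass does not make up the difference.

**Proposition 3.** *For each $k\ge2$ there is a PC of size $O(k^2)$ with the following properties, when $l$ is optimal and all $\mathbf Q$-deterministic nodes are marked at every stage.*

1. *One call to Algorithm 1 achieves $u\le l$, with no split.*
2. *With register bounds, the solver builds a circuit of size at least $2^{k-2}$, for every split order and any number of pruning rounds between splits.*
3. *Every branch-and-bound tree using output bounds has at least $2^{k-2}$ nodes.*

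## 4 THE COST OF THE BOUNDS

One path bound takes one upward pass, so all of them take $O(s^2)$ operations. Running Algorithm 1 on a grid of lower bounds approximates them within $\varepsilon u$ using $O(s/\varepsilon)$ operations. We can do quadratically better in $\varepsilon$ by keeping a short list of lines at each node. The difficulty is to shorten the lists without errors accumulating along long paths.

**Proposition 4.** *For $0<\varepsilon\le1/2$, one backward pass computes a value in $[\mathsf{PB}(e),\mathsf{PB}(e)+\varepsilon u]$ for every edge $e$. It sends $O(\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon))$ numbers of $O(\log(s/\varepsilon))$ bits along each edge, and uses $\tilde O(s/\sqrt\varepsilon)$ operations.*

This is optimal up to logarithms in the following model. In a *message-passing algorithm*, each node knows the graph, its own parameters, and the output bounds of itself and its children. Nodes have unlimited computing power and exchange bits along edges, in both directions, for any number of rounds. The schedule and message lengths depend only on the graph and $\varepsilon$. Each node reports bounds for its input edges.

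**Proposition 5.** *For $0<\varepsilon<1/16$, approximating all path bounds within $\varepsilon u$ by message passing requires $\Omega(s\min\{s,\varepsilon^{-1/2}\})$ bits in the worst case. Exact bounds require $\Omega(s^2)$ bits.*

An unrestricted algorithm need not follow the edges, so we also give a reduction. A *branching program* is a layered DAG with one source and one sink, whose edges are labeled by Boolean literals or constants. It accepts an input if some source–sink path has only true labels. Exhaustive search decides satisfiability on $2d$ variables with $2^{2d}$ evaluations.

**Proposition 6.** *Let $0<\gamma<1$. Suppose all path bounds of a PC with $O(\log s)$-bit parameters can be approximated within $u/s^4$ in time $O(s^{2-\gamma})$. Then satisfiability of a branching program $P$ on $2d$ variables can be decided in time $2^{(2-\gamma/2)d}\,{\rm poly}(d,|P|)$.*

*The same conclusion holds if the set $\{e:\mathsf{PB}(e)\le l\}$ can be maintained through $s$ increases of $l$ in total time $O(s^{2-\gamma})$.*

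Such a deterministic satisfiability algorithm would imply that $\mathsf E^{\mathsf{NP}}$ has no formulas of size $2^{o(n)}$ (Abboud et al., 2016). The recently announced refutation of the exponential time hypothesis (OpenAI, 2026) concerns CNFs of bounded clause width. We know of no such speedup for branching programs.

The circuits in Propositions 5 and 6 are deterministic and structured-decomposable, and their relevant edges satisfy $\mathsf{PB}(e)=\mathsf{MMAP}(e)$. Both results therefore apply to *every* valid edge bound at least as tight as the path bound.

Finally, linear-time pruning is special to the path bound. A natural alternative for an edge $(n,c)$ of a marked node is the *forced bound*: replace $m_n$ by $\theta_{n,c}m_c$ and redo the forward pass above $n$. This charges the loss to all paths through $n$ at once. For this bound, even the comparisons are hard.

**Proposition 7.** *Suppose an $O(s^{2-\gamma})$-time algorithm keeps every edge with $\mathsf{MMAP}(e)>l$ and prunes every edge whose forced bound is at most $l$. Then the conclusion of Proposition 6 holds.*

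## 5 CONCLUSION

In circuits that mix maxima, sums and products, a backward pass with one register can compare every path bound with a common threshold. Reporting the bounds to accuracy $\varepsilon$ takes about $\varepsilon^{-1/2}$ registers. Algorithm 1 can replace the existing pruning step at the same asymptotic cost, and it never prunes less than the corrected register pass. Our results are worst-case, and we have not measured the gain on learned circuits.

## References

- Abboud, Hansen, Vassilevska Williams and Williams (2016). Simulating branching programs with edit distance and friends. *STOC*.
- Ballard (1983). The \*-minimax search procedure for trees containing chance nodes. *Artificial Intelligence*.
- Chan and Darwiche (2006). On the robustness of most probable explanations. *UAI*.
- Choi, Friedman and Van den Broeck (2022). Solving marginal MAP exactly by probabilistic circuit transformations. *AISTATS*; arXiv:2111.04833.
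- Darwiche (2003). A differential approach to inference in Bayesian networks. *JACM*.
- Dreyfus (1969). An appraisal of some shortest-path algorithms. *Operations Research*.
- Gajjar and Radhakrishnan (2019). Parametric shortest paths in planar graphs. *FOCS*.
- Gajjar, Varma, Chatterjee and Radhakrishnan (2021). Generalized parametric path problems. *UAI*.
- Hershberger and Suri (2008). Adaptive sampling for geometric problems over data streams. *Computational Geometry*.
- Huang, Chavira and Darwiche (2006). Solving MAP exactly by searching on compiled arithmetic circuits. *AAAI*.
- Leland and Choi (2025). On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281.
- Mei, Jiang and Tu (2018). Maximum a posteriori inference in sum-product networks. *AAAI*.
- Mulmuley and Shah (2001). A lower bound for the shortest path problem. *JCSS*.
- OpenAI (2026). The exponential time hypothesis is false. Preprint.
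- Rote (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*.
- Tiwari (1987). Lower bounds on communication complexity in distributed computer networks. *JACM*.

## A Analysis of the Algorithms

### A.1 Proof of Proposition 1

If $c(q)>0$, then $n(q)\le F_{n,c}(c(q))$. Indeed, the other children vanish if $n$ is marked, and otherwise they are at most their output bounds. Composing these inequalities along an activating path gives $\mathsf{MMAP}(e)\le\mathsf{PB}(e)$.

For the second inequality, we show by induction that every path $\pi$ to $n$ has $F_\pi(m_n)\le r_n$ and slope $t_\pi\ge t_n$. The claim on slopes is immediate. Since $F_{n,c}(m_c)\le m_n$,

$$
F_\pi(F_{n,c}(m_c))=F_\pi(m_n)-t_\pi\big(m_n-F_{n,c}(m_c)\big)\le r_{n,c}\le r_c.\qquad\square
$$

### A.2 Proof of Proposition 2

Increasing maps commute with minima. By induction from the root, $\tau_n=\min_{\pi:\,{\rm root}\to n}F_\pi^{-1}(l)$. Hence $y\le\tau_n$ holds exactly when $F_\pi(y)\le l$ for every path $\pi$ to $n$. Take $y=F_{n,c}(m_c)$. Each edge costs $O(1)$ operations. $\square$

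### A.3 Proof of Proposition 3

The variables are $Y\in\{0,1,2\}$ and binary $Z_1,\dots,Z_{2k},X_0,\dots,X_{k-1}$. All are queried. Let

$$
g_j=(3[X_j]+[\neg X_j])+([X_j]+3[\neg X_j]).
$$

This is an unmarked sum of two marked sums, with value $4$ and output bound $6$. Call its two weight-one edges into leaves *light*.

Let $A$ be the unit-weight decision diagram that computes $j=\sum_iZ_i\bmod k$ and then outputs $g_j$, multiplied by constant-one leaves on the other $X$ variables. Let $U$ be a product of constant-one leaves on the scope of $A$. With $A$ shared, set

$$
\mathcal C=5[Y=0]\,U+[Y=1]\,A+[Y=2]\,(0.1A+4.5U).
$$

The size is $O(k^2)$, the optimum is $l=5$, and $u=6$.

**Part 1.** Algorithm 1 gives threshold $5$ to $A$ and each $g_j$, and threshold $2$ to the children of $g_j$. All light edges are pruned. Each $g_j$ becomes deterministic with bound $3$, so now $u\le5$.

**Part 2.** Consider any initial part of a run that splits a set $\mathbf V$ of at most $k-1$ variables. Fix an assignment $v$ to $\mathbf V\setminus\{Y\}$, and choose $X_j\notin\mathbf V$. Extend $v$ to all variables except $Y$ and $X_j$ so that $\sum_iZ_i\equiv j$. This is possible because more than $k$ of the $Z_i$ are free.

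At each stage, let $K$ consist of the edges activated by the four completions with $Y\in\{1,2\}$. We show that no edge of $K$ is ever pruned.

Suppose none has been pruned so far. Then $K$ contains the intact node $g_j$. It contains just one copy $A'$ of $A$, because $Y$ is outside the scope of $A$ and $X_j$ has not been split. Neither transformation raises the output bound of a node or its copies, so $m_{g_j}=m_{A'}=u=6$.

The two paths to $g_j$ in $K$ have maps $y$ and $4.5+0.1y$. Thus $r_{g_j}=6$ and $t_{g_j}\le0.1$, and the light edges have register bounds at least $5.8$. Every other edge of $K$ has path bound at least $5.1$. By Proposition 1, $K$ survives the next pruning round.

The solver therefore makes at least $k-1$ splits. At that point, distinct assignments $v$ give distinct copies of $A$, and there are at least $2^{k-2}$ of them.

**Part 3.** Condition on fewer than $k$ variables, with $Y$ unset or equal to $1$. The same choice of $j$ shows that the output bound is $6$. Following $Y=1$ and both values of every other branching variable gives at least $2^{k-2}$ nodes at depth $k-1$. $\square$

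### A.4 Proof of Proposition 4

The normalized map $\bar F_{n,c}(y)=F_{n,c}(m_cy)/m_n$ has nonnegative coefficients and sends $[0,1]$ into itself. The envelope $E_n=\max_{\pi:\,{\rm root}\to n}\bar F_\pi$ is convex and increasing, and

$$
\mathsf{PB}(n,c)=u\,E_n(\bar F_{n,c}(1)).
$$

Put $J=\lceil\log_2(3/\varepsilon)\rceil$, $\delta=\varepsilon/(3J)$ and $\rho=\varepsilon/(6s)$. The *grid* consists of the multiples of $2^{-J}$ in $[0,1]$. The *rank* of a grid point $g$ is the least $j\ge0$ for which $2^jg$ is an integer. Grid points represent values at the root, so they mean the same thing at every node.

**The pass.** Each node stores a list of lines, with upper envelope $T_n$. The root stores the identity. A node $c$ collects $f\circ\bar F_{n,c}$ for every parent $n$ and every line $f$ stored there. It rounds both coefficients up to multiples of $\rho$, and then discards lines by the thinning rule below.

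Each rounding adds at most $2\rho$ on $[0,1]$, so $T_n\le E_n+\varepsilon/3$ there. In particular, all slopes lie in $(0,2]$.

We maintain the following invariant for all grid points $g$ and all $y\in[0,1]$:

$$
T_n(y)\le g\quad\Longrightarrow\quad E_n(y)\le g+\delta\,{\rm rank}(g).\tag{1}
$$

It holds at the root. It is preserved by composing with edge maps, by taking maxima over parents, and by rounding up.

**Thinning.** Let $T$ be the envelope before thinning, viewed as an increasing bijection of $\mathbb R$. Put $y_g=T^{-1}(g)$. Choose a listed line $f_g$ with $f_g(y_g)=g$, and call its slope $t_g$. These slopes are nondecreasing in $g$.

Starting from $[0,1]$, bisect each interval $[g,g']$ until one of the following holds:

- (a) its length is $2^{-J}$;
- (b) $y_{g'}<0$ or $y_g>1$;
- (c) $[y_g,y_{g'}]\subseteq[0,1]$ and $(t_{g'}-t_g)(y_{g'}-y_g)\le\delta$.

Keep only the lines $f_g$ at endpoints of the final intervals.

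Consider the bisected intervals of one length. At most two have $y_g<0\le y_{g'}$ or $y_g\le1<y_{g'}$. For each of the others, the product in (c) exceeds $\delta$. Their slope increments sum to at most $2$ and their $y$-increments to at most $1$. By Cauchy–Schwarz, they number at most $\sqrt{2/\delta}$. We therefore keep at most $2+J(2+\sqrt{2/\delta})$ lines.

**Thinning preserves (1).** Let $T'$ be the new envelope, so that $T'(y_g)=g$ at every endpoint. Suppose $T'(y)\le h$, where $h$ is a grid point and $y\in[0,1]$. If $h$ is an endpoint, then $y\le y_h$, and (1) for $T$ applies.

Otherwise $h$ is interior to a final interval $[g,g']$ of length $2^{-j}$ with $j<J$. Both endpoints have rank at most $j$, while ${\rm rank}(h)\ge j+1$. The point $y^*=T'^{-1}(h)$ lies in $(y_g,y_{g'})$ and satisfies $y\le y^*$. Hence $y_{g'}>0$.

If $y_g>1$, then $T(y)\le g$, so $E_n(y)\le g+j\delta$, which suffices. In the remaining case (c) holds. The chord $\chi$ through $(y_g,g)$ and $(y_{g'},g')$ has slope at most $t_{g'}$, so $\chi(y^*)\le f_g(y^*)+\delta$. Applying (1) at both endpoints and using convexity,

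$$
E_n(y)\le E_n(y^*)\le\chi(y^*)+j\delta\le f_g(y^*)+(j+1)\delta\le h+\delta\,{\rm rank}(h).
$$

**Output.** If $T_n(y)\le1$, round it up to the grid and apply (1) to get $E_n(y)\le T_n(y)+2\varepsilon/3$. If $T_n(y)>1$, this inequality is immediate. We may thus report $u\,(T_n(\bar F_{n,c}(1))+2\varepsilon/3)$. Sorting builds each envelope and binary search inverts it, which gives the operation count. $\square$

## B Lower Bounds

### B.1 From Graphs to Circuits

In all layered graphs below, parallel edges are allowed and every vertex lies on a source–sink path.

**Lemma 1.** *Let each edge of a layered graph $G$ carry a map $G_e(y)=\mu_e+\lambda_ey$ with $\mu_e\ge0$, $\lambda_e>0$ and $\mu_e+\lambda_e\le1$. Let $y_1,\dots,y_N\in(0,1]$. There is a smooth, deterministic, structured-decomposable PC of size $\Theta(|G|+N)$, with $u=1$ and edges $e_1^*,\dots,e_N^*$ satisfying*

$$
\mathsf{MMAP}(e_h^*)=\mathsf{PB}(e_h^*)=\max_{\pi:\,{\rm source}\to{\rm sink}}G_\pi(y_h).
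$$

*Proof.* Number the layers $0,\dots,D$. Use query variables $Q_i$ and hidden binary variables $H_i$, in the order $Q_0,H_0,\dots,H_{D-1},Q_D$.

Let $U_i$ be the product of constant leaves on the variables from $Q_i$ onward, with value $1$ on query variables and $1/2$ on hidden ones. Let $U_i'$ omit $Q_i$. These products form one shared chain, and all have marginal value $1$.

For a vertex $v$ in layer $i$ with outgoing edges $e_h=(v,v_h)$, $h\ge1$, define

$$
N_v=[Q_i=0]\,U_i'+\sum_h[Q_i=h]\Big(\mu_{e_h}[H_i=0]\,U_{i+1}+\lambda_{e_h}[H_i=1]\,N_{v_h}\Big),
$$

omitting terms of weight zero. At the sink put $N_{\rm sink}=[Q_D=0]+\sum_hy_h[Q_D=h]$, and let $e^*_h$ be the edge of weight $y_h$. The root is $N_{\rm source}$.

The indicators give determinism, and every product splits off the first variable of its scope. Each $N_v$ is marked and has output bound $1$. The edge maps from $N_v$ to $N_{v_h}$ compose to $G_{e_h}$, which gives the path bounds. The state that spells out $\pi$ and then $h$ activates $e_h^*$ and has value $G_\pi(y_h)$. $\square$

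Encoding each $Q_i$ by binary variables would cost only a logarithmic factor.

### B.2 Proof of Proposition 5

Let $N\le M$ and $a\in\{0,1\}^N$, and put $y_i=i/N$. Take $N$ parallel edges with maps

$$
G_i(y)=\tfrac12+\tfrac14y^2-\tfrac14(y-y_i)^2+\frac{a_i}{8N^2},
$$

followed by a path of $M$ identity maps. The quadratic terms cancel, and Lemma 1 gives a circuit of size $\Theta(M)$.

At $y_h$, any $i\ne h$ loses at least $1/(4N^2)$ in the third term. Therefore

$$
\mathsf{PB}(e_h^*)=\tfrac12+\tfrac14y_h^2+\frac{a_h}{8N^2}.
$$

If $\varepsilon<1/(16N^2)$, the values reported at the sink determine $a$.

Assign each circuit node to the layer of the first variable in its scope. Edges join equal or consecutive layers, and only nodes in layer $0$ start with information about $a$. The messages across each cut between consecutive layers must therefore distinguish all $2^N$ strings. These cuts are edge-disjoint, so at least $MN$ bits are sent. Take the largest $N\le M$ with $16N^2\varepsilon<1$. $\square$

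### B.3 Proof of Proposition 6

We encode a Boolean input as one number and build a small graph whose cheapest path reads the digits of that number.

**A digit decoder.** Fix $k\ge1$ and a power of two $b\ge2$. Put $W=4^kb$, $B=32W$ and $w_i=B^{k-i}$. A *code* is an integer $x=\sum_{i=1}^kx_iw_i$ with digits $0\le x_i<b$. Its remainders $z_i=\sum_{h>i}x_hw_h$ satisfy

$$
z_0=x,\qquad z_{i-1}=x_iw_i+z_i<bw_i,\qquad 0\le z_i\le w_i/4\quad(1\le i\le k).
$$

A *machine* is a sequence of steps. In each step, a run moves from an integer position $R$ to any integer $R'$ with $|R'-R|<b$, at a cost affine in $x$.

For $\sigma=\pm1$ and $1\le j\le k$, the machine $M_j^\sigma$ is the concatenation

$$
M_1^+,\dots,M_{j-1}^+,\quad\text{one new step},\quad M_{j-1}^-,\dots,M_1^- .
$$

It has $3^{j-1}$ steps. The submachines keep their costs, and we add three charges:

- each move in the listed submachines $M_i^\pm$ pays $\sigma w_jw_i(R^2-R'^2)$;
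- the new step pays $w_j^2(R'-R)^2$;
- every move pays $-2\sigma w_jx(R'-R)$.

Define $\phi_j(x)=2\sum_{i<j}\phi_i(x)+z_j^2-z_{j-1}^2$.

**Lemma 2.** *Let $x$ be a code. From every start, $M_j^\sigma$ has a run with displacement $\sigma x_j$ and cost $\phi_j(x)$. Every run within $[-W,W]$ with displacement $g$ costs at least $\phi_j(x)+\frac12w_j^2|g-\sigma x_j|$.*

We first derive the proposition and then prove the lemma.

*Proof of Proposition 6.* Fix an integer $k\ge8/\gamma$. Add unused variables so that $k$ divides $d$, and put $b=2^{d/k}$.

Restrict $P$ by each of the $2^d$ assignments to its last $d$ variables, keeping edges whose labels become false. Merge the sources of these copies, and merge their sinks. The resulting program $P'$ has $d$ variables and $2^d|P|$ edges, and its source–sink paths all have some length $L\le|P|$.

For $a\in\{0,1\}^d$, let $\nu(a)$ be the least number of false labels on such a path. Then $P$ is satisfiable exactly when some $\nu(a)=0$. Cut $a$ into $k$ blocks and read them as the digits of a code $x(a)$.

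*Testing a label.* Replace each edge of $P'$ by a graph that runs $M_1^+,\dots,M_k^+$ in turn, each from position $0$. Its vertices are the reachable pairs of a step and a position, so all positions lie in $[-W,W]$. After each machine, a reset edge leads from every final position to the next start, or to the exit.

Resets cost $0$, with two exceptions. If the label is a literal on a bit of digit $j$, a reset after $M_j^+$ costs $1$ unless the position is a digit satisfying that literal. If the label is the constant false, all resets after $M_1^+$ cost $1$.

Let $\Phi=\sum_j\phi_j$. Costs at a code are integers, so by Lemma 2 a wrong displacement costs at least $1$ extra. Crossing the graph at $x(a)$ thus has minimum cost $\Phi(x(a))$ if the label is true, and exactly one more if it is false. In the whole graph $G$, the minimum cost is

$$
L\,\Phi(x(a))+\nu(a).\tag{2}
$$

The graph $G$ has $O_k(2^db^2|P|)$ edges and depth $D=O_k(L)$.

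*From addition to composition.* Substitute $y=(x+1)/B^k$, and write $y_a\in(0,1]$ for the value at $x(a)$. A move receives charges from at most $k$ levels. Each level contributes a constant of magnitude at most $B^{2k}$ and a coefficient of $x$ of magnitude at most $B^k$. Each edge cost is therefore $\alpha_e+\beta_ey$, with integers $|\alpha_e|,|\beta_e|<\Lambda:=3kB^{2k}$.

Let $\eta$ be the largest power of two not exceeding $1/(32\Lambda^2D^2)$. Define

$$
G_e(y)=y+\eta\,h_e(y),\qquad h_e(y)=\Lambda(1-3y)-\alpha_e-\beta_ey .
$$

The intercept $\eta(\Lambda-\alpha_e)$ and the slope $1-\eta(3\Lambda+\beta_e)$ are positive and sum to less than $1$. Lemma 1 now gives a circuit with an edge $e_a^*$ for each $y_a$.

On $[0,1]$, both $|h_e|$ and $|h_e'|$ are at most $4\Lambda$. Applying $i$ of the maps moves the argument by at most $4\Lambda\eta i$. Hence every source–sink path satisfies

$$
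\Big|G_\pi(y)-y-\eta\sum_{e\in\pi}h_e(y)\Big|\le\sum_{i<D}16\Lambda^2\eta^2i\le\frac\eta4 .
$$

Put $l_a=y_a+\eta\big(D\Lambda(1-3y_a)-L\,\Phi(x(a))-\tfrac12\big)$, which is computable in time ${\rm poly}(d,|P|)$. By (2),

$$
\big|\mathsf{PB}(e_a^*)-l_a-\eta\big(\tfrac12-\nu(a)\big)\big|\le\eta/4 .
$$

So $\mathsf{PB}(e_a^*)\ge l_a+\eta/4$ if $\nu(a)=0$, and $\mathsf{PB}(e_a^*)\le l_a-\eta/4$ otherwise.

*Size and precision.* The circuit size satisfies $2^dbL\le s=O_k(2^db^2|P|)$, while $1/\eta=O_k(2^{4d}L^2)$. For large $d$ we thus have $s^{-4}<\eta/4$. All parameters are multiples of $\eta$ in $(0,1]$, so they have $O(\log s)$ bits.

The assumed algorithm therefore decides satisfiability. Its running time is as claimed, since $(1+2/k)(2-\gamma)\le2-\gamma/2$.

For the maintenance version, present the values $l_a$ in increasing order and check whether $e_a^*$ is pruned at $l_a$. $\square$

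*Proof of Lemma 2.* We use induction on $j$, with empty sums when $j=1$. Suppose the run goes from $p_{i-1}$ to $p_i$ in $M_i^+$, and from $p_i'$ to $p'_{i-1}$ in $M_i^-$. Write

$$
p_i-p_{i-1}=x_i+e_i,\qquad p_i'-p'_{i-1}=x_i+e_i',\qquad \Delta_i=|e_i|+|e_i'|,\qquad g_i=p_i'-p_i .
$$

The total displacement is $g_0$, the new step moves by $g_{j-1}$, and $g_i-g_{i-1}=e_i'-e_i$.

The first charge telescopes within each submachine. For index $i$ it totals $\sigma w_jw_i$ times

$$
(p_i'^2-p_{i-1}'^2)-(p_i^2-p_{i-1}^2)=2x_ig_i+\xi_i,
$$

where

$$
\xi_i=x_i(e_i-e_i')+e_i'(p_i'+p'_{i-1})-e_i(p_i+p_{i-1}).
$$

The third charge totals $-2\sigma w_jxg_0$. Since $x_iw_i=z_{i-1}-z_i$, summation by parts gives

$$
\sum_{i<j}x_iw_ig_i-xg_0=\sum_{i<j}z_{i-1}(e_i'-e_i)-z_{j-1}g_{j-1}.
$$

The three charges therefore add up to

$$
w_j^2g_{j-1}^2-2\sigma w_jz_{j-1}g_{j-1}+\sigma w_j\sum_{i<j}\big(w_i\xi_i+2z_{i-1}(e_i'-e_i)\big).\tag{3}
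$$

Write $\sigma g_{j-1}=x_j+f$. Since $f$ is an integer and $0\le z_j\le w_j/4$, the first two terms of (3) equal

$$
(w_jf-z_j)^2-z_{j-1}^2\ \ge\ z_j^2-z_{j-1}^2+\tfrac12w_j^2|f| .
$$

For the first claim, use the runs supplied by induction in all submachines and take $f=0$. All errors vanish, so the displacement is $\sigma x_j$ and the cost is $\phi_j(x)$.

For the second claim, the run stays within $[-W,W]$, so $|\xi_i|\le3W\Delta_i$. The contribution of index $i$ to (3) has magnitude at most $5Ww_jw_i\Delta_i\le\frac14w_i^2\Delta_i$, because $w_j\le w_i/(32W)$. By induction, the inherited costs total at least $\sum_{i<j}(2\phi_i(x)+\frac12w_i^2\Delta_i)$. The whole run thus costs at least

$$
\phi_j(x)+\tfrac12w_j^2|f|+\tfrac14\sum_{i<j}w_i^2\Delta_i\ \ge\ \phi_j(x)+\tfrac12w_j^2\Big(|f|+\sum_{i<j}\Delta_i\Big).
$$

The last parenthesis is at least $|g_0-\sigma x_j|$. $\square$

### B.4 Proof of Proposition 7

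Take $P'$, $L$ and $\nu$ from Section B.3. For each $a\in\{0,1\}^d$, introduce a binary query variable $V_a$ and a marked node $n_a=[V_a=0]+\frac12[V_a=1]$. Let $e_a$ be its edge of weight $1/2$.

For each of the $2d+2$ possible labels $\ell$, let $K_\ell$ be the product of the nodes $n_a$ for which $a$ falsifies $\ell$, with constant-one leaves on the other $V_a$. Set $N_{\rm sink}=K_{\rm false}$. For a vertex $v$ in layer $i$, with outgoing edges $(v,v_h)$ labeled $\ell_h$, define the marked node

$$
N_v=\sum_h[Q_i=h]\,(K_{\ell_h}U_{i+1}+N_{v_h}).
$$

Here $U_{i+1}$ is the constant one on the query variables $Q_{i+1},\dots,Q_{L-1}$. The circuit rooted at $N_{\rm source}$ is smooth and decomposable, has size $O(2^d(d+|P|))$, and has MMAP value $L+1$.

Forcing $e_a$ gives $K_\ell$ the bound $1/2$ if $a$ falsifies $\ell$, and $1$ otherwise. The forced bound is thus $L+\frac12-\frac12\nu(a)$. It is attained by the state that sets $V_a=1$, sets every other $V_{a'}=0$, and follows a best path. This state activates $e_a$ through the sink.

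With $l=L$, the algorithm must therefore keep $e_a$ if $\nu(a)=0$ and prune it otherwise. This decides satisfiability in time $2^{(2-\gamma)d}\,{\rm poly}(d,|P|)$. $\square$
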